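# Minimax Rates for the Spatial Concordance of Separable Gaussian Images with Different Resolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the lag-zero spatial concordance correlation coefficient can be estimated when two images do not share a grid. The model is a zero-mean separable Gaussian field with a Wendland correlation of shape $\nu>7/2$ and unknown variances and range. It is observed without noise on two square grids of known relative position, each with order $n$ pixels. Suppose that the concordance is at least $1-\varepsilon$. On a common grid the minimax error has order $\varepsilon/\sqrt n$. If pixels average the field over their area, the grids meet at an angle $\varphi$, and the ratio of pixel sizes satisfies a non-resonance condition, we prove that the order is
$$\min\Big\{\varepsilon,\ \frac{\varepsilon^{2/3}+\varepsilon^{1/2}\varphi^{1/4}}{\sqrt n}\Big\},$$
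uniformly in $n$, $\varepsilon$, $\varphi$ and the shift between the grids. The condition holds at every scale for badly approximable ratios, and at any given scale for most ratios. For point samples, under an analogous condition, the order is $\min\{\varepsilon,\sqrt{\varepsilon/n}\}$. Both rates follow from an effective sample size. The known normal approximation extends to a local likelihood maximizer whenever this size diverges and, for equal variances at lag zero, only then.

## 1. Introduction

Agreement studies ask whether one instrument can replace another. The concordance correlation coefficient of Lin (1989) is therefore most important when it is close to one. For paired observations this is also where it is easiest to estimate, because the error shrinks in proportion to the distance from one.

Vallejos, Pérez, Ellison and Richardson (2020) introduced a spatial concordance correlation coefficient (SCCC). Using the theorem of Mardia and Marshall (1984), they proved that its maximum likelihood estimator is asymptotically normal for a separable Wendland model with both variables observed at the same sites. Bevilacqua et al. (2015) had treated the correlation in a separable Matérn model. Later work concerns the probability of agreement (Acosta et al., 2024) and lattice data (Vallejos et al., 2025); see the review by Vallejos (2026).

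The two cameras compared by Vallejos et al. (2020) did not observe the same sites. They had different resolutions, and the images were resampled and registered before the analysis. This is an instance of the change-of-support problem (Gotway and Young, 2002), and a spatial analogue of non-synchronous sampling (Hayashi and Yoshida, 2005). The closest theory for non-collocated sites is that of Bachoc and Furrer (2016). They supply the eigenvalue bound needed for increasing-domain likelihood asymptotics, assuming a spectral density matrix that stays nonsingular. That assumption fails as agreement becomes perfect. We know of no earlier result giving the attainable accuracy in that limit.

In this paper we find that accuracy, with matching upper and lower bounds, for the zero-mean model of Vallejos et al. (2020) with $\nu>7/2$ and known registration. We first reduce estimation, testing and asymptotic normality to one effective sample size. We then compute its order for non-resonant grids. For pixels that average over their area, this requires counting the small eigenvalues of a lattice Laplacian with nearly vanishing quasiperiodic weights.

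| Grids | Effective sample size | Smallest resolvable $1-\rho^c$ |
|---|---|---|
| Common grid | $n$ | no limit |
| Area pixels, non-resonant, angle $\varphi$ | $n\varepsilon/(\varepsilon^{1/3}+\varphi^{1/2})$ | $n^{-3/2}+\varphi^{1/2}/n$ |
| Point pixels, non-resonant | $n\varepsilon$ | $1/n$ |

The entries are orders of magnitude, and the middle column applies when it is at least one.

Several tools are classical: canonical correlations (Hotelling, 1936), Le Cam's two-point and discretization arguments, Dirichlet–Neumann bracketing, and the Fourier argument of Li and Yau (1983). An eigenvalue-counting exponent of $1/3$ is known for one-dimensional chains with independent conductances of density proportional to $w^{-1/2}$ (Alexander et al., 1981). Our weights are deterministic and two-dimensional, and the count must be uniform in the angle. Spectra of other operators on incommensurate lattices are studied by Massatt et al. (2017).

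## 2. Preliminaries and Notation

Let $(X(s),Y(s))$, $s\in\mathbb R^2$, be a zero-mean Gaussian field with covariance function $S\,R_b(h)$, where
$$S=\begin{pmatrix}\sigma_1^2&\rho_{12}\sigma_1\sigma_2\\ \rho_{12}\sigma_1\sigma_2&\sigma_2^2\end{pmatrix},\qquad R_b(h)=\Big(1+(\nu+1)\frac{|h|}b\Big)\Big(1-\frac{|h|}b\Big)_+^{\nu+1}.$$
The shape $\nu>7/2$ is fixed; Vallejos et al. (2020) simulate with $\nu=4$. The unknown parameter $\theta=(\sigma_1^2,\sigma_2^2,\rho_{12},b)$ lies in the set $\Theta$ defined by $\sigma_1,\sigma_2\in[\sigma_-,\sigma_+]$, $\rho_{12}\in[0,1]$ and $b\in[b_-,b_+]$, where $\sigma_->0$ and $b_->1$. The SCCC is
$$\rho^c(h)=\frac{2\rho_{12}\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}R_b(h),\qquad \rho^c:=\rho^c(0).$$

Let $A$ be $\alpha$ times the rotation through $\varphi$, with $1\le\alpha\le\alpha_+$ and $0\le\varphi\le\pi/4$. Let $t\in\mathbb R^2$ be a shift. These quantities are known. The cells of the two grids are
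$$P_i=i+[0,1]^2,\qquad Q_j=t+A(j+[0,1]^2),\qquad i,j\in\mathbb Z^2.$$
We observe $X(p_i)=\int X\,dp_i$ and $Y(q_j)=\int Y\,dq_j$, under one of two sampling schemes:

- **Area pixels:** $p_i$ and $q_j$ are the uniform distributions on $P_i$ and $Q_j$.
- **Point pixels:** $p_i$ and $q_j$ are the unit masses at $i$ and $t+Aj$.

The second image has $n=N^2$ pixels, indexed by $j\in\{0,\dots,N-1\}^2$, with $N\ge2b_++4$. The first image is a square of at most $C_0n$ pixels that includes every $i$ within distance $2$ of $t+A[0,N]^2$.

For $0<\varepsilon\le1/2$, the minimax error is
$$\mathcal R(\varepsilon)=\inf_{\widehat\rho}\ \sup_{\theta\in\Theta:\ \rho^c\ge1-\varepsilon}\big\{\mathbb E_\theta(\widehat\rho-\rho^c)^2\big\}^{1/2}.$$

We write $d(x)$ for the sup-norm distance from a number or vector to the integer lattice. Positive constants $c,C$, and those implied by $\asymp$, depend only on $\nu,\sigma_\pm,b_\pm,\alpha_+,C_0$, and on the non-resonance constant $\gamma\in(0,1/2]$ where it appears.

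## 3. An Effective Sample Size and its Properties

Give signed measures the inner product $\langle\mu,\mu'\rangle=\iint R_b(s-s')\,d\mu(s)\,d\mu'(s')$. Let $U$ and $V$ be the spans of the observed $p_i$ and $q_j$.

**Definition 1.** Let $0\le\lambda_1\le\dots\le\lambda_n\le1$ be the eigenvalues of the quadratic form $\operatorname{dist}(v,U)^2$ on $V$, relative to $\|v\|^2$. The effective sample size at tolerance $\varepsilon$ is
$$M(\varepsilon)=\sum_{k=1}^n\Big(\frac{\varepsilon}{\varepsilon+\lambda_k}\Big)^2.$$

Roughly, $M(\varepsilon)$ counts the linear summaries of the second image that the first grid can reproduce with relative variance $\varepsilon$. It has the following properties.

1. We have $n\varepsilon^2/4\le M(\varepsilon)\le n$. On a common grid $V\subset U$, so $M(\varepsilon)=n$.

2. The norms for different $b$ are uniformly equivalent, by (A.1) below. By the min–max principle, the choice of $b$ changes $\lambda_k$ and $M$ only by bounded factors.

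3. Put $c_k=(1-\lambda_k)^{1/2}$. The singular value decomposition gives an orthonormal basis $v_k$ of $V$ and, for $c_k>0$, orthonormal $u_k\in U$ such that $v_k$ projects to $c_ku_k$. For fixed $b$, the data are equivalent to the independent pairs $(X(u_k),Y(v_k))$, together with independent variables whose law does not involve $\rho_{12}$. Pair $k$ has variances $\sigma_1^2,\sigma_2^2$ and correlation $c_k\rho_{12}$.

The form $\operatorname{dist}(v,U)^2$ can be read from the geometry. Call a pair of neighbouring sites of $\mathbb Z^2$ a *bond*, and set
$$x_e=\begin{cases}t_1+\alpha j_1\cos\varphi-\alpha(j_2+\frac12)\sin\varphi,&e=\{j-(1,0),\,j\},\\ t_2+\alpha j_2\cos\varphi+\alpha(j_1+\frac12)\sin\varphi,&e=\{j-(0,1),\,j\}.\end{cases}\tag{1}$$
This is the abscissa, or the ordinate, of the midpoint of the side shared by the two cells. For an array $g$ on the second image, extended by zero, let $\nabla_eg$ be its increment across $e$. Define
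$$\mathcal E(g)=\sum_ew_e(\nabla_eg)^2,\qquad w_e=d(x_e)^2+\varphi^2.$$

**Proposition 1.** *For $v=\sum_jg_jq_j$ we have $\|v\|^2\asymp\sum_jg_j^2$ and*
$$\operatorname{dist}(v,U)^2\asymp\begin{cases}\mathcal E(g)&\text{for area pixels},\\ \sum_jd(t+Aj)^2g_j^2&\text{for point pixels}.\end{cases}$$

All proofs are given in the Appendix.

## 4. Inference

The two theorems of this section hold for both sampling schemes and all $\alpha,\varphi,t$.

**Theorem 1.** *In the model of Section 2,*
$$\mathcal R(\varepsilon)\asymp\frac{\varepsilon}{\sqrt{1+M(\varepsilon)}}.$$
*Along any sequence of designs and tolerances, $\rho^c\le1-\varepsilon$ can be tested against $\rho^c\ge1-\varepsilon/2$, with both error probabilities tending to zero uniformly over $\Theta$, if and only if $M(\varepsilon)\to\infty$.*

The same quantity determines how far Theorem 1 of Vallejos et al. (2020) extends. Fix a lag with $|h|<b_-$. Write $\psi(\theta)=\rho^c(h)$, and let $F_n$ be the Fisher information.

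**Theorem 2.** *Take any sequence of designs with $n\to\infty$ and any $\theta_n\in\Theta$ with $\rho_{12}=1-\varepsilon_n\in[1/2,1)$.*

*(a) If $M(\varepsilon_n)\to\infty$, there are $\widehat\theta_n$ that are local maximizers of the unconstrained likelihood with probability tending to one and satisfy*
$$\big(\nabla\psi(\theta_n)^\top F_n(\theta_n)^{-1}\nabla\psi(\theta_n)\big)^{-1/2}\big(\psi(\widehat\theta_n)-\psi(\theta_n)\big)\xrightarrow{\ D\ }\mathcal N(0,1).\tag{2}$$

*(b) If $h=0$, $\sigma_1=\sigma_2$ and $M(\varepsilon_n)\not\to\infty$, then (2) fails with $\psi(\widehat\theta_n)$ replaced by any estimator with values in $[-1,1]$.*

## 5. Grids with Different Resolutions

Our main result evaluates $M$ for area pixels.

**Theorem 3.** *Consider area pixels, and put $L=1/(\varepsilon^{1/3}+\varphi^{1/2})$.*

*(a) Assume the non-resonance condition*
$$d(z\alpha)\ge\gamma/L\quad\text{for all integers }1\le z\le L.\tag{3}$$
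*Then, for every shift $t$, we have $1+M(\varepsilon)\asymp1+n\varepsilon L$ and*
$$\mathcal R(\varepsilon)\asymp\min\Big\{\varepsilon,\ \frac{\varepsilon^{2/3}+\varepsilon^{1/2}\varphi^{1/4}}{\sqrt n}\Big\}.$$

*(b) If $\varphi\le\varepsilon^{2/3}$, then for every $\alpha$ and $0<\delta<1$,*
$$\mathcal R(\varepsilon)\ge c\sqrt\delta\,\min\{\varepsilon,\ \varepsilon^{2/3}/\sqrt n\}$$
*for all $t\in[0,1]^2$ outside a set of area at most $\delta$.*

For a given $L$, the ratios in a unit interval that violate (3) have measure at most $2\gamma$. A badly approximable ratio, such as $\sqrt2$, satisfies (3) for all $L$ with a single $\gamma$. Some condition is needed, as the common grid shows. Part (b) says that, for nearly parallel grids and a typical shift, no ratio gives a better order.

Under (3) with fixed $\gamma$, the divergence required in Theorems 1 and 2 is therefore
$$\frac{\varepsilon}{n^{-3/2}+\varphi^{1/2}/n}\longrightarrow\infty.$$

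The exponent $2/3$ has a simple interpretation. When $\varphi=0$, among order $L$ consecutive lines of one grid there is one within order $1/L$ of a line of the other. A window bounded by four such lines is seen almost identically by both cameras. Its total has variance of order $L^2$, while the mismatched strips contribute order $L\cdot L^{-2}$. The ratio is $L^{-3}=\varepsilon$, and there are order $n/L^2=n\varepsilon^{2/3}$ disjoint windows. The theorem shows that no other use of the data does better.

**Theorem 4.** *Consider point pixels.*

*(a) If $d(Az)\ge\gamma\sqrt\varepsilon$ for all $z\in\mathbb Z^2$ with $0<|z|_\infty\le\varepsilon^{-1/2}$, then for every $t$,*
$$1+M(\varepsilon)\asymp1+n\varepsilon,\qquad\mathcal R(\varepsilon)\asymp\min\{\varepsilon,\sqrt{\varepsilon/n}\}.$$

*(b) For every $\alpha$, $\varphi$ and $0<\delta<1$, we have $\mathcal R(\varepsilon)\ge c\sqrt\delta\min\{\varepsilon,\sqrt{\varepsilon/n}\}$ for all $t\in[0,1]^2$ outside a set of area at most $\delta$.*

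The hypothesis of (a) holds for all $\varepsilon$ when, for example, $\alpha=\sqrt2$ and $\varphi=0$.

## 6. An Application

After cropping, the canopy images of Vallejos et al. (2020) were 2023 and 1297 pixels wide. We idealize them as square area pixels with $\alpha=2023/1297$.

The continued-fraction denominators of $\alpha$ below 1297 are $z=1,2,7,9,25,159$. The corresponding values of $1297\,d(z\alpha)$ are $571,155,106,49,8,1$. Hence (3) holds with $\gamma=0.12$ for every angle and every $\varepsilon\ge10^{-9}$.

At $\varepsilon=10^{-3}$ and $\varphi=0$, the expression $n\varepsilon L$ equals $n/100$, compared with $n$ on a common grid. A rotation of $0.01$ radians halves it. These figures indicate orders only, since we have not computed the constants.

Resampling does not remove the loss. Suppose that $X=Y$, so that the cameras agree perfectly. Any function of the first image predicts $Y(q_j)$ with mean squared error at least $\sigma_1^2\operatorname{dist}(q_j,U)^2$. The values of $x_e$ on opposite sides of $Q_j$ differ by $\alpha\cos\varphi$. Proposition 1 therefore bounds this error below by $c\{d(\alpha)^2+\varphi^2\}$ at every pixel, however large the images are.

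## 7. Discussion

At a fixed concordance below one, all the rates above are of order $n^{-1/2}$. The grids determine how the accuracy improves as agreement becomes perfect. On a common grid, the number of pixels needed to distinguish $1-\varepsilon$ from $1-\varepsilon/2$ with a given small error does not depend on $\varepsilon$. For non-resonant area pixels it has order $\varepsilon^{-2/3}+\varphi^{1/2}/\varepsilon$, and for non-resonant point pixels it has order $1/\varepsilon$.

The lower bounds hold with the variances, range and registration all known. They therefore persist in every larger model, including models with unknown means, nonseparable covariances or estimated registration. The upper bounds use separability and exact registration.

## 8. Future Work

We have not proved an analogue of Theorem 3(b) for resonant ratios when $\varphi>\varepsilon^{2/3}$. The estimator used for Theorem 1 takes the tolerance $\varepsilon$ as an input, and an adaptive version would be useful. It would also be of interest to identify the limit experiment when $M(\varepsilon)$ stays bounded, and to treat sensors with gaps between their pixels.

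## Appendix

### A. Standard results

**Spectral density.** Let $f_b$ be the spectral density of $R_b$. For any shape greater than $5/2$, $f_1$ is continuous and positive, and $|\omega|^5f_1(\omega)$ has a positive limit at infinity (Zastavnyi, 2006; Bevilacqua et al., 2019, Theorem 1). Also $f_b(\omega)=b^2f_1(b\omega)$. Displaying the shape as a second index, direct differentiation gives
$$\partial_bR_{b,\nu}=\frac{\nu+2}{b}\,(R_{b,\nu-1}-R_{b,\nu}).$$
Write $\dot f_b=\partial_bf_b$. Since $\nu-1>5/2$, we obtain, uniformly for $b,b'$ in a compact subset of $(0,\infty)$,
$$f_b(\omega)\asymp(1+|\omega|)^{-5},\qquad|\dot f_b|\le Cf_b,\qquad\sup_\omega\frac{|\dot f_{b'}-\dot f_b|}{f_b}\to0\ \text{ as }b'-b\to0.\tag{A.1}$$
The covariance matrix of the data is $\Sigma=\mathcal L(Sf_b)$. Here the map $\mathcal L$, from spectral density matrices to covariance matrices, is linear and preserves the positive semidefinite order.

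**Norm estimates.** Since $R_b$ is bounded and compactly supported,
$$\|\mu\|^2\le C\sum_i|\mu|(P_i)^2.\tag{A.2}$$
Let $\chi_a$ be smooth functions with uniformly bounded $C^3$ norms, whose supports have bounded diameter and bounded overlap. For $\chi=\sum y_a\chi_a$, Parseval's identity and (A.1) give $|\int\chi\,d\mu|\le C\|\mu\|\,\|\chi\|_{H^3}\le C\|\mu\|\,|y|$. Hence
$$\sum_a\Big(\int\chi_a\,d\mu\Big)^2\le C\|\mu\|^2.\tag{A.3}$$

**Gaussian moments and testing.** A polynomial of degree at most two in Gaussian variables has $L^p$ norm at most $p-1$ times its $L^2$ norm, for $p\ge2$ (Janson, 1997, Chapter 5). If two laws have Kullback–Leibler divergence at most $K$, the two error probabilities of any test between them sum to at least $e^{-K}/2$ (Tsybakov, 2009, Chapter 2).

**Transference** (see Cassels, 1957, Chapter V). *Let $B$ be an $r\times r$ matrix, $r\in\{1,2\}$, and let $L\ge1/2$. Suppose that $d(Bz)\ge\gamma/L$ for all integer vectors with $0<|z|_\infty\le L$. Then for every $x$ there is an integer vector $z$ with $|z|_\infty\le CL$ and $d(x+Bz)\le C/L$.*

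Indeed, the body $\{(z,y):|z|_\infty\le L,\ |Bz-y|_\infty\le\gamma/L\}$ has volume $(4\gamma)^r$ and no nonzero integer point in its interior. By Minkowski's second theorem, all its successive minima are at most $\gamma^{-r}$. The integer translates of its dilate by $r\gamma^{-r}$ therefore cover $\mathbb R^{2r}$.

### B. Proof of Proposition 1

Apply (A.2), and apply (A.3) with one small bump function for each pixel. This gives
$$\Big\|\sum g_jq_j\Big\|^2\asymp\sum g_j^2,\qquad\Big\|\sum g_ip_i\Big\|^2\asymp\sum g_i^2.\tag{B.1}$$
Below, $\zeta\ge0$ is a smooth radial function supported in the disc of radius $1/4$, with $\zeta(0)=1$.

*Area pixels, upper bound.* The measure $v$ has density $G/\alpha^2$, where $G=\sum g_j1_{Q_j}$. Let $\overline G$ equal the average of $G$ on each $P_i$. The measure with density $\overline G$ belongs to $U$, and
$$\int_{P_i}|G-\overline G|\le\iint_{P_i\times P_i}|G(s)-G(s')|\,ds\,ds'.$$
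For almost every $(s,s')$, the integrand is at most the sum of $|\nabla_eg|$ over the sides crossed by the segment from $s$ to $s'$.

The side corresponding to $e$ lies within $d(x_e)+\alpha\varphi/2$ of a line of the first grid. The cell $P_i$ lies on one side of that line. So the segment can cross this side only if $s$ or $s'$ is within the same distance of the line, and such pairs have measure at most $C\sqrt{w_e}$. Thus
$$\int_{P_i}|G-\overline G|\le C\sum\sqrt{w_e}\,|\nabla_eg|,$$
where the sum runs over the boundedly many sides meeting $P_i$. Now (A.2) gives $\operatorname{dist}(v,U)^2\le C\mathcal E(g)$.

*Area pixels, lower bound.* Take a bond $e=\{j-(1,0),j\}$. Let $m_e$ be the midpoint of its side, and let $y$ be the coordinate along that side measured from $m_e$. For $r=0,1$ set
$$\chi_{e,r}(s)=\frac{\partial}{\partial s_1}\big\{\sin(\pi s_1)\,y^r\,\zeta(s-m_e)\big\}.$$
These functions integrate to zero over every $P_i$, so they annihilate $U$. By the divergence theorem,
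$$\Big|\int G\chi_{e,r}\Big|=|\nabla_eg|\cos\varphi\,\Big|\int\sin\big(\pi(x_e-y\sin\varphi)\big)\,y^r\,\zeta(y,0)\,dy\Big|.$$
Since $\zeta$ is even, the last factor is at least $c|\sin\pi x_e|$ for $r=0$, and at least $c\varphi|\cos\pi x_e|$ for $r=1$. The sum of the two squares is at least $cw_e$. For the other bonds, exchange the coordinates. Applying (A.3) to $v-u$ gives $\mathcal E(g)\le C\|v-u\|^2$ for every $u\in U$.

*Point pixels.* Let $i(j)$ be a lattice point nearest to $t+Aj$. Since $1-R_b(h)\le C|h|^2$, we have $\|q_j-p_{i(j)}\|\le C\,d(t+Aj)$. Each of these differences is orthogonal to all but boundedly many others, which gives the upper bound. For the lower bound, apply (A.3) with the functions $\sin(\pi s_r)\zeta(s-t-Aj)$, $r=1,2$, which vanish on $\mathbb Z^2$. ∎

### C. Proof of Theorem 1

Put $a_k=\varepsilon+\lambda_k$ and $M=M(\varepsilon)$. Since $\lambda_k/2\le1-c_k\le\lambda_k$,
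$$a_k/3\le1-(1-\varepsilon)c_k\le a_k.\tag{C.1}$$

**Lower bounds.** Fix $b$ and $\sigma_1=\sigma_2$, so that $\rho^c=\rho_{12}$. Compare $\rho_{12}=1-\varepsilon$ with $\rho_{12}=1-\varepsilon+\delta$, where $\delta\le\varepsilon/2$. The variables $X(u_k)\pm Y(v_k)$ are independent, with variances proportional to $1\pm\rho_{12}c_k$. By (C.1), each variance changes by a relative amount at most $\min\{1/2,3\delta/a_k\}$. The Kullback–Leibler divergence is therefore at most $18\delta^2M/\varepsilon^2$.

Taking $\delta=\varepsilon/(2\sqrt{1+M})$ gives $\mathcal R(\varepsilon)\ge c\delta$. Taking $\delta=\varepsilon/2$ shows that consistent testing requires $M\to\infty$.

**A comparison.** Let $J=\sum_kc_k^2/a_k^2$. We claim that
$$J\asymp M/\varepsilon^2.\tag{C.2}$$
The sum $\sum c_k^2$ is the squared Hilbert–Schmidt norm of the projection from $V$ to $U$. By (B.1), it is comparable to $\sum_{i,j}\langle p_i,q_j\rangle^2$.

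For each $j$, some $\langle p_i,q_j\rangle$ is at least $c$. For point pixels this follows from $b_->1$. For area pixels it follows because $R_b\ge0$ and boundedly many $P_i$ cover $Q_j$. Hence $J\ge cn$. The terms with $c_k^2<1/2$ contribute at most $4n$ to $\sum a_k^{-2}$. Thus $J\le\sum a_k^{-2}\le2J+4n$, which proves (C.2).

**A preliminary estimator.** Let $\tau=(\sigma_1^2,\sigma_2^2,b)$. Let $m(\tau)$ list the variance of $Y(q_j)$ and the autocovariances of the first image at lags $|i|_\infty\le b_++1$.

For point pixels, the lag-one autocorrelation has a positive derivative in $b$. For area pixels, the variance divided by the sum of all autocovariances is
$$\int(1-b|h_1|)_+(1-b|h_2|)_+R_1(h)\,dh\Big/\int R_1(h)\,dh,$$
which has a negative derivative. In either case $b$, and then $\sigma_1^2$ and $\sigma_2^2$, are Lipschitz functions of $m$. Therefore
$$|m(\tau)-m(\tau')|\asymp|\tau-\tau'|.\tag{C.3}$$

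The sample version $\widehat m$ is unbiased. Its entries are Gaussian quadratic forms with variance at most $C/n$, because the range is finite. Let $\widehat\tau$ minimize $|m(\tau')-\widehat m|$ over a product grid of mesh $n^{-1/2}$ in the range of $\tau$. Then $|\widehat\tau-\tau|\le C(|\widehat m-m(\tau)|+n^{-1/2})$. The twelfth-moment bound gives
$$\mathbb P(\widehat\tau=\tau')\le C(1+\sqrt n\,|\tau'-\tau|)^{-12}.\tag{C.4}$$

**The estimator.** Fix a grid value $\tau'$. Let $b'$ be its range and $\kappa'$ the sum of its two variances. Compute $u_k,v_k,c_k,a_k,J$ at $b'$, and set
$$D_k=\frac{Y(v_k)-X(u_k)}{\sqrt{\kappa'}},\qquad T(\tau')=\frac1J\sum_{k:\,c_k>0}\frac{c_k}{a_k^2}\big\{D_k^2-(1-c_k)\big\}.$$

Take any $\theta\in\Theta$, and write $\eta=1-\rho^c$, $K=\max\{1,\eta/\varepsilon\}$ and $\Delta=|\tau'-\tau|$. If $\tau'=\tau$, the vector $(D_k)$ has covariance
$$\Gamma_0=\operatorname{diag}(1-c_k+\eta c_k)\preceq K\operatorname{diag}(a_k),$$
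and $T$ has mean $\eta$. In general, (A.1) shows that its covariance $\Gamma$ satisfies $-C\Delta\Gamma_0\preceq\Gamma-\Gamma_0\preceq C\Delta\Gamma_0$. With $W=\operatorname{diag}(c_k/a_k^2)$, it follows that
$$|\mathbb ET-\eta|\le\frac{CK\Delta}J\sum_k\frac{c_k}{a_k}\le CK\Delta\sqrt{\frac nJ},\qquad\operatorname{Var}T=\frac{2\operatorname{tr}(W\Gamma W\Gamma)}{J^2}\le\frac{CK^2}J.$$
By (C.2) and Property 2, $\|T(\tau')-\eta\|_{L^4}\le CK\varepsilon M^{-1/2}(1+\sqrt n\Delta)$. The Cauchy–Schwarz inequality and (C.4) now give
$$\mathbb E\{T(\widehat\tau)-\eta\}^2\le\frac{CK^2\varepsilon^2}M\sum_{\tau'}(1+\sqrt n\,|\tau'-\tau|)^{-4}\le\frac{C\max\{\varepsilon,\eta\}^2}M.\tag{C.5}$$
The sum is bounded because the grid is three-dimensional.

For the upper bound on $\mathcal R(\varepsilon)$, use $1-T(\widehat\tau)$ if $M\ge1$, and the constant $1$ otherwise. By (C.5), the test that compares $T(\widehat\tau)$ with $3\varepsilon/4$ has both error probabilities at most $C/M$. ∎

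### D. Proof of Theorem 2

The standardization in (2) does not depend on the parametrization, so we use the coordinates $(S,b)$. Write $\rho=\rho_{12}=1-\varepsilon$ and $M=M(\varepsilon)$.

**Information.** Let $\mathcal I(H,\beta)$ be the Fisher information in the direction $(H,\beta)$. Put $|H|_S=\|S^{-1/2}HS^{-1/2}\|_F$, with $\|\cdot\|_F$ the Frobenius norm. We claim that
$$\mathcal I(H,\beta)\ge c\big(M|H|_S^2+n\|H\|_F^2+n\beta^2\big).\tag{D.1}$$

Let $\dot\tau$ be the induced change in $\tau$. The Cramér–Rao inequality for $\widehat m$, together with (C.3), gives $\mathcal I(H,\beta)\ge cn|\dot\tau|^2\ge cn\beta^2$. By (A.1), $\mathcal I(0,\beta)\le Cn\beta^2$. Since $\mathcal I^{1/2}$ is a seminorm, $\mathcal I(H,0)\le C\mathcal I(H,\beta)$.

Let $H$ change $\log\sigma_1$, $\log\sigma_2$ and $\rho$ at rates $x_1$, $x_2$ and $r$. Rescaling to unit variances and using the basis $(1,\pm1)/\sqrt2$, we find
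$$\begin{aligned}|H|_S^2&=\Big(x_1+x_2+\frac r{1+\rho}\Big)^2+\Big(x_1+x_2-\frac r{1-\rho}\Big)^2+\frac{2(x_1-x_2)^2}{1-\rho^2}\\ &\asymp(x_1+x_2)^2+\frac{r^2}{(1-\rho)^2}+\frac{(x_1-x_2)^2}{1-\rho}.\end{aligned}$$
The information in pair $k$ of Property 3 is half this expression, with $(\rho,r)$ replaced by $(c_k\rho,c_kr)$. By (C.1) it is at least $c\,c_k^2(\varepsilon/a_k)^2|H|_S^2$. Summing and using (C.2) gives $\mathcal I(H,0)\ge cM|H|_S^2$. By Property 1 this is at least $cnr^2$. Together with the bound on $\dot\tau$, this proves (D.1).

**Expansion of the likelihood.** Assume that $M\to\infty$. Let $(H_i,\beta_i)$, $1\le i\le4$, be the columns of $F_n^{-1/2}$. By (D.1), $|H_i|_S\le CM^{-1/2}$ and $|\beta_i|\le Cn^{-1/2}$. For $y$ in a fixed ball, put $(H,\beta)=\sum y_i(H_i,\beta_i)$ and
$$I+B(y)=\Sigma^{-1/2}\mathcal L\big((S+H)f_{b+\beta}\big)\Sigma^{-1/2},\qquad B_i=\partial_iB(0).$$
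Then $\frac12\operatorname{tr}(B_iB_j)=\delta_{ij}$, and the operator norms of $B_i$ and $B(y)$ are $O(M^{-1/2})$.

The difference $\partial_iB(y)-B_i$ comes from the spectral matrix
$$H_i(f_{b+\beta}-f_b)+\beta_iH\dot f_{b+\beta}+\beta_iS(\dot f_{b+\beta}-\dot f_b).$$
By (A.1), this matrix lies between $\pm o(n^{-1/2})Sf_b$. The data have dimension $O(n)$, so $\|\partial_iB(y)-B_i\|_F=o(1)$ uniformly on the ball.

Let $Z$ be the standardized data vector, and put $G(y)=I-(I+B(y))^{-1}$. The log-likelihood ratio is
$$\tfrac12\{\operatorname{tr}G-\log\det(I+B)\}+\tfrac12\{Z^\top GZ-\operatorname{tr}G\}.$$
The first term equals $-\frac14\operatorname{tr}(B^2)+o(1)=-|y|^2/2+o(1)$.

Set $\xi_i=\frac12(Z^\top B_iZ-\operatorname{tr}B_i)$. Diagonalizing a linear combination of the $B_i$ and applying Lyapunov's theorem shows that $\xi$ converges in law to $\mathcal N(0,I_4)$. Moreover,
$$\partial_iG=(I+B)^{-1}(\partial_iB)(I+B)^{-1}=B_i+o(1)$$
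in Frobenius norm. So the second term minus $y^\top\xi$ vanishes at $y=0$, and its gradient has sixth moment $o(1)$ uniformly on the ball. By Morrey's inequality, this difference tends to zero uniformly, in probability.

The log-likelihood ratio is thus $y^\top\xi-|y|^2/2+o_P(1)$ uniformly on every fixed ball. The same then holds on balls whose radius grows slowly enough. A maximizer over such a ball satisfies $\widehat y=\xi+o_P(1)$ and is interior with probability tending to one. Put $\widehat\theta_n=\theta_n+F_n^{-1/2}\widehat y$. By (D.1), $\widehat\theta_n-\theta_n=O_P(n^{-1/2})$.

**The delta method.** At $h=0$, $\psi=2S_{12}/\operatorname{tr}S$ is a ratio of linear functions. Hence, exactly,
$$\psi(\widehat\theta_n)-\psi(\theta_n)=\frac{\operatorname{tr}S}{\operatorname{tr}\widehat S}\,\nabla\psi(\theta_n)^\top(\widehat\theta_n-\theta_n),$$
and (2) follows.

For fixed $0<|h|<b_-$, the Taylor remainder is $o_P(n^{-1/2})$. The standard error in (2) is at least $|\partial_b\psi|/\mathcal I(0,1)^{1/2}$, which is at least a positive multiple of $n^{-1/2}$. This proves (a).

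**The converse.** In the setting of (b), $\partial\psi/\partial\rho=1$. By (C.1), the information for $\rho$ alone is
$$\tfrac12\sum_kc_k^2\{(1+\rho c_k)^{-2}+(1-\rho c_k)^{-2}\}\le9M/\varepsilon^2.$$
The standard error is therefore at least $\varepsilon/(3\sqrt M)$. An estimator bounded by one has standardized error at most $3\sqrt M$. This rules out a normal limit along any subsequence on which $M$ is bounded. ∎

### E. Proof of Theorem 3

Let $\mathcal K(x)$ be the number of eigenvalues of $\mathcal E$, relative to $\sum g_j^2$, that are at most $x$. By Proposition 1 and the min–max principle, for any fixed $C'$,
$$c\,\mathcal K(C'\varepsilon)\le M(\varepsilon)\le C\sum_{i\ge0}4^{-i}\,\mathcal K(2^i\varepsilon),\tag{E.1}$$
where $c$ may depend on $C'$. We use throughout that $L\ge1/2$, $\varphi\le L^{-2}$ and $\varepsilon\le L^{-3}$.

A *vertical seam* is the set of bonds $\{j-(1,0),j\}$ with a given $j_1$. By (1), in any square of sites of side $a$ there is a number $x_0$ such that these bonds satisfy
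$$|x_e-x_0-\alpha j_1|\le2\alpha\varphi a.\tag{E.2}$$
Here $x_0-t_1$ does not depend on $t$. Every statement about vertical seams also holds for horizontal seams, with the coordinates exchanged.

For a square $T$, let $3T$ be the concentric square with three times its side. Let $\mathcal E_B$ be the part of $\mathcal E$ from bonds inside $B$, and let $\bar g_B$ be the mean of $g$ on $B$. The *resistance* of a path is the sum of $1/w_e$ along it.

Suppose that a rectangle $B$ has sides at most $a$, and that each of its rows and columns has resistance at most $\varrho$. Then
$$\sum_B(g-\bar g_B)^2\le a\varrho\,\mathcal E_B(g).\tag{E.3}$$
Indeed, by Cauchy–Schwarz the squared oscillation of $g$ along a row or column is at most $\varrho$ times its energy there. In a two-way table, the total sum of squares is at most the within-row sum plus the within-column sum. These two facts give (E.3).

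**Step 1: lower bound for $M$.** By (3) and transference, there is an integer $\ell\asymp L$ with the following property. For every $x$, any $\ell$ consecutive integers include a $z$ with $d(x+\alpha z)\le C/L$.

Tile $\mathbb Z^2$ by squares $T$ of side $\ell$. By (E.2), each tile is contained in a rectangle $B_T$ whose boundary bonds lie in $3T$ and have $w_e\le C/L^2$. Hence $\mathcal E(1_{B_T})\le C/L$.

Let $W_r$ be concentric squares of $2r\times2r$ tiles, and let $\Omega_r=\bigcup_{T\subset W_r}B_T$. A boundary bond of $\Omega_r$ is a boundary bond of some $B_T$ with $T$ in the outer layer of $W_r$. Hence $\mathcal E(1_{\Omega_r})\le Cr/L$. Such a bond lies inside $W_{r+1}$, so different $\Omega_r$ have no boundary bond in common.

The function $g=\sum_{r=1}^m1_{\Omega_r}$ is at least $m/2$ on $W_{\lceil m/2\rceil}$. Consequently,
$$\mathcal E(g)\le Cm^2/L,\qquad\sum g_j^2\ge cm^4L^2.$$
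Choose $m=\lceil(\varepsilon L^3)^{-1/2}\rceil$, so that $\mathcal E(g)\le C\varepsilon\sum g_j^2$. The support of $g$, and all bonds where it changes, lie in $W_{m+1}$. This square has side at most $C(\varepsilon L)^{-1/2}$.

Repeating the construction in disjoint squares of the image gives $\lfloor cN\sqrt{\varepsilon L}\rfloor^2$ such functions, orthogonal for both quadratic forms. By (E.1),
$$1+M(\varepsilon)\ge c(1+n\varepsilon L).$$

**Step 2: weak seams are isolated.** For the opposite inequality, it suffices by (E.1) to prove
$$\mathcal K(x)\le C\,\frac x\varepsilon\,(1+n\varepsilon L)\qquad\text{for }x\ge\varepsilon.\tag{E.4}$$
Redefine $\ell=\lfloor\gamma L/(24\alpha_+)\rfloor$. Assume for now that $\ell\ge4$, so that $\ell\asymp L$.

In a square of side at most $3\ell$, the error in (E.2) is at most $\gamma/(4L)$. By (3), the points $x_0+\alpha j_1$ are $\gamma/L$-separated modulo one. So at most one vertical seam has $d(x_0+\alpha j_1)<\gamma/(2L)$. Call that seam *weak*. On every other seam,
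$$\frac1{w_e}\le\varrho_{j_1}:=\frac4{d(x_0+\alpha j_1)^2},\qquad\text{and}\qquad\sum_{\text{non-weak}}\varrho_{j_1}\le8\sum_{i\ge0}\frac{L^2}{\gamma^2(i+\frac12)^2}=:C_1L^2.\tag{E.5}$$

**Step 3: eigenvalues above $L^{-3}$.** Cover the image by $\lceil N/\ell\rceil^2$ tiles of side $\ell$, and fix an integer $1\le m\le\ell$. In each tile, cut the following vertical seams:

- the weak seam, if there is one;
- every $\lceil\ell/m\rceil$-th seam;
- scanning the remaining seams from the left, each seam at which the running sum of $\varrho_{j_1}$ exceeds $C_1L^2/m$, after which the sum is reset to zero.

Do the same horizontally. Each tile splits into at most $4m^2$ rectangles. On each of them (E.3) holds with $a\varrho\le CL^3/m^2$.

If $g$ has mean zero on every rectangle, then $\mathcal E(g)\ge cm^2L^{-3}\sum g_j^2$. Hence $\mathcal K(x)\le4m^2\lceil N/\ell\rceil^2$ whenever $x<cm^2/L^3$. This bound is trivial for $m>\ell$, since $\mathcal K\le n$. Taking the smallest admissible $m$ gives
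$$\mathcal K(x)\le C(1+n/L^2)\max\{1,xL^3\}.\tag{E.6}$$

Since $L^3\le1/\varepsilon$, this proves (E.4) for $x$ above any fixed multiple of $L^{-3}$. If $\varphi^{1/2}\le\varepsilon^{1/3}$, then $\varepsilon\ge L^{-3}/8$ and (E.4) is proved. We may therefore assume that $\varphi\ge1/(4L^2)$.

**Step 4: crossing a weak seam.** We show that every square $T$ of side $\ell$ satisfies
$$\sum_T(g-\bar g_T)^2\le CL^3\,\mathcal E_{3T}(g).\tag{E.7}$$
Cut $3T$ along its weak seams and keep the rectangles that meet $T$. They form an array of size at most $2\times2$. Each reaches from $T$ to the boundary of $3T$ in both coordinates, so its sides lie between $\ell$ and $3\ell$. By (E.3) and (E.5), each such rectangle $B$ satisfies
$$\sum_B(g-\bar g_B)^2\le CL^3\mathcal E_B(g).\tag{E.8}$$

Let $B$ and $B'$ be adjacent across the weak vertical seam. Along that seam, $x_e$ stays within $3\gamma/(4L)<1/2$ of one integer. It moves monotonically in steps of $\alpha\sin\varphi\ge c/L^2$. At most $\ell/4+1\le\ell/2$ of its bonds have $d(x_e)<(\ell/8)\alpha\sin\varphi$.

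Hence at least $\ell/2$ rows of $B\cup B'$ cross the seam at a bond with $w_e\ge c/L^2$. By (E.5), each of these rows has resistance at most $CL^2$. For $j\in B$ and $j'\in B'$ in such a row,
$$(\bar g_B-\bar g_{B'})^2\le3(g_j-\bar g_B)^2+CL^2\mathcal E_{\rm row}(g)+3(g_{j'}-\bar g_{B'})^2.$$
Average over $j$, $j'$ and these rows, and use (E.8). This gives $(\bar g_B-\bar g_{B'})^2\le CL\,\mathcal E_{3T}(g)$. The same bound holds across the weak horizontal seam. Since $T$ has $\ell^2$ sites, these bounds and (E.8) prove (E.7).

**Step 5: eigenvalues below $L^{-3}$.** Sum (E.7) over all integer translates of $T$. Let $z$ be an integer vector parallel to an axis, with $1\le|z|\le\ell/2$. Each pair $\{j,j+z\}$ lies in at least $\ell^2/2$ translates of $T$, and each bond lies in at most $9\ell^2$ translates of $3T$. Therefore
$$\sum_j(g_{j+z}-g_j)^2\le CL^3\mathcal E(g).$$
For $\omega\in[-\pi,\pi]^2$, the average of $1-\cos(z\cdot\omega)$ over these $z$ is at least $c\min\{1,L^2|\omega|^2\}$. With $\widehat g(\omega)=\sum_j g_j\exp(\mathrm i\,j\cdot\omega)$, Parseval's identity gives
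$$\int_{[-\pi,\pi]^2}\min\{1,L^2|\omega|^2\}\,|\widehat g(\omega)|^2\,d\omega\le CL^3\mathcal E(g).\tag{E.9}$$

Let $g^{(1)},\dots,g^{(k)}$ be the first $k$ orthonormal eigenvectors. The function $\sum_i|\widehat g^{(i)}|^2$ has integral $4\pi^2k$, and is at most $n$ by Bessel's inequality. So the disc $|\omega|^2\le k/n$ carries at most $\pi k$ of this integral.

Summing (E.9) over these eigenvectors shows that the $k$th eigenvalue is at least $c\min\{L^{-3},k/(nL)\}$. Hence $\mathcal K(x)\le CnLx$ for $x<cL^{-3}$. Together with (E.6), this proves (E.4).

It remains to treat $\ell<4$, in which case $L$ is bounded. Then (E.6) follows from $\mathcal K\le n$. If also $\varphi\ge1/(4L^2)$, then $w_e\ge\varphi^2\ge c$, and (E.9) is immediate. So (E.4) holds in this case too. Part (a) now follows from Theorem 1.

**Step 6: part (b).** Let $t$ be uniform on $[0,1]^2$, and let $\varphi\le\varepsilon^{2/3}$. Use tiles of any integer side $\ell\le\varepsilon^{-1/3}$. The error in (E.2) is at most $2\alpha/\ell$, and $x_0$ is uniform modulo one.

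In each tile, cut the vertical seams with $d(x_0+\alpha j_1)\le4\alpha/\ell$. Their expected number is at most $8\alpha$. The other seams satisfy $1/w_e\le\varrho_{j_1}$, and the expected sum of these $\varrho_{j_1}$ is at most $2\ell^2$. The scan of Step 3, with threshold $\ell^2$, makes at most two further cuts on average.

The vertical cuts depend only on $t_1$ and the horizontal cuts only on $t_2$. So the expected number of rectangles per tile is bounded. On each rectangle (E.3) holds with $a\varrho\le\ell^3$. Hence $\mathbb E\,\mathcal K(x)\le C\lceil N/\ell\rceil^2$ for $x<\ell^{-3}$.

Choosing the largest such $\ell$, and using $\mathcal K\le n$ when $x\ge1$, gives $\mathbb E\,\mathcal K(x)\le C(1+nx^{2/3})$ for all $x\ge\varepsilon$. By (E.1) and Markov's inequality, $M(\varepsilon)\le C(1+n\varepsilon^{2/3})/\delta$ outside a set of shifts of area at most $\delta$. Theorem 1 completes the proof. ∎

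### F. Proof of Theorem 4

By Proposition 1 and the min–max principle,
$$M(\varepsilon)\asymp\sum_j\big(1+d(t+Aj)^2/\varepsilon\big)^{-2}.$$
Each term has integral at most $C\varepsilon$ over $t\in[0,1]^2$. Markov's inequality and Theorem 1 give (b).

For (a), divide the indices into squares of side $\lceil\varepsilon^{-1/2}\rceil$. In each square the points $t+Aj$ are $\gamma\sqrt\varepsilon$-separated modulo $\mathbb Z^2$, so the square contributes at most $C$ to the sum. Hence $M(\varepsilon)\le C(1+n\varepsilon)$.

By transference with $L=\varepsilon^{-1/2}$, every square of side $C\varepsilon^{-1/2}$ contains a $j$ with $d(t+Aj)\le C\sqrt\varepsilon$. Hence $1+M(\varepsilon)\ge c(1+n\varepsilon)$, and Theorem 1 gives the rate. ∎

## References

Acosta, J., Vallejos, R., Ellison, A. M., Osorio, F., de Castro, M. (2024). Comparing two spatial variables with the probability of agreement. *Biometrics* 80.

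Alexander, S., Bernasconi, J., Schneider, W. R., Orbach, R. (1981). Excitation dynamics in random one-dimensional systems. *Reviews of Modern Physics* 53, 175–198.

Bachoc, F., Furrer, R. (2016). On the smallest eigenvalues of covariance matrices of multivariate spatial processes. *Stat* 5, 102–107.

Bevilacqua, M., Faouzi, T., Furrer, R., Porcu, E. (2019). Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. *Annals of Statistics* 47, 828–856.

Bevilacqua, M., Vallejos, R., Velandia, D. (2015). Assessing the significance of the correlation between the components of a bivariate Gaussian random field. *Environmetrics* 26, 545–556.

Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.

Gotway, C. A., Young, L. J. (2002). Combining incompatible spatial data. *Journal of the American Statistical Association* 97, 632–648.

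Hayashi, T., Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli* 11, 359–379.

Hotelling, H. (1936). Relations between two sets of variates. *Biometrika* 28, 321–377.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Li, P., Yau, S.-T. (1983). On the Schrödinger equation and the eigenvalue problem. *Communications in Mathematical Physics* 88, 309–318.

Lin, L. I. (1989). A concordance correlation coefficient to evaluate reproducibility. *Biometrics* 45, 255–268.

Mardia, K. V., Marshall, R. J. (1984). Maximum likelihood estimation of models for residual covariance in spatial regression. *Biometrika* 71, 135–146.

Massatt, D., Luskin, M., Ortner, C. (2017). Electronic density of states for incommensurate layers. *Multiscale Modeling & Simulation* 15, 476–499.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

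Vallejos, R. (2026). Agreement coefficients for continuous variables: A review. arXiv:2604.22965.

Vallejos, R., et al. (2025). A concordance coefficient for lattice data: An application to poverty indices in Chile. arXiv:2505.18935.

Vallejos, R., Pérez, J., Ellison, A. M., Richardson, A. D. (2020). A spatial concordance correlation coefficient with an application to image analysis. *Spatial Statistics* 40, 100405. arXiv:1905.05016.

Zastavnyi, V. P. (2006). On some properties of Buhmann functions. *Ukrainian Mathematical Journal* 58, 1184–1208.
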